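# Nearly Tight Space Bounds for Categorical Chi-Square Tests on Streams

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, up to logarithmic factors, the memory needed for three categorical versions of Pearson's chi-square test in one pass. Farrow, Li, Zaki and Lall found provable savings for continuous data but concluded that categorical data allows only heuristics. We give sublinear algorithms with guarantees, together with matching lower bounds.

Given at most $N$ items in $K\le N$ cells and a threshold $T\in[K/2,2K]$, the task is to tell $\chi^2\le T$ from $\chi^2\ge(1+\epsilon)T$. For the test of independence in a $d$-way table with equal sides and fixed $d\ge2$, the randomized space complexity is $\tilde\Theta(\min\{K,N^{1-1/d}\epsilon^{-2/d}\})$. The textbook requirement that every expected count be at least five gives the bound $\tilde O(\sqrt N/\epsilon)$ for every $d$. Under that requirement, the one-sample test against a hypothesis revealed after the stream takes $\tilde\Theta(\min\{K,\sqrt N/\epsilon\})$ space. The test for two samples of equal length takes $\tilde\Theta(\min\{K,N/(\epsilon^2K)\})$ space. The lower bounds assume that $K$, $N/K$ and $1/\epsilon$ exceed a constant.

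**KEYWORDS:** data streams, chi-square, contingency tables, lower bounds

## 1 INTRODUCTION

Much of the data that arrives in streams is categorical. A packet has a source, a destination and a port, and a census record has an occupation and a place of birth. Crossing a few such attributes gives a table with more cells than fast memory can hold. The tool that an analyst is most likely to apply to this table is Pearson's chi-square test.

Farrow, Li, Zaki and Lall [9] began the study of this test on streams. For $N$ continuous values in $K$ bins, they gave sketches of size $O(K^2\sqrt N\log N)$. For two categorical streams, they showed that approximating the statistic within a factor of two takes $\Omega(\min\{N/K,K\})$ space, and they proposed a heuristic that saves a constant factor. They set aside the one-sample categorical test and left higher-dimensional data as future work.

We ask how far these categorical results can be improved. Two features of the test matter. First, the statistic is only compared with a critical value, which is close to $K$. Second, analysts usually require every expected count to be at least five. This *rule of five* exists to justify the chi-square approximation. We show that it also changes the exponent of the space complexity for tables with three or more attributes.

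### 1.1 Contributions

Table 1 gives the space needed to tell $\chi^2\le T$ from $\chi^2\ge(1+\epsilon)T$.

| test | space |
|---|---|
| one-sample, hypothesis given afterwards, rule of five | $\min\{K,\ \sqrt N/\epsilon\}$ |
| two-sample, equal lengths, with or without the rule | $\min\{K,\ N/(\epsilon^2K)\}$ |
| independence in $[n]^d$, where $K=n^d$ | $\min\{K,\ N^{1-1/d}\epsilon^{-2/d}\}$ |
| the same with the rule of five, for $K\le N^{1-1/d}\epsilon^{-2/d}$ | $\min\{K,\ \sqrt N/\epsilon\}$ |

**Table 1:** Bounds that are tight up to $\mathrm{polylog}(N)$ factors, for $T\in[K/2,2K]$, fixed $d\ge 2$, and $K$, $N/K$, $1/\epsilon$ above a constant.

- Our main result is the pair of bounds for contingency tables. For example, with small constant $\epsilon$, a three-way table with $N^{2/3}$ cells needs $\Omega(1)$ bits per cell in general, but only $\tilde\Theta(\sqrt N)$ bits in total under the rule of five.
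- We give a one-sample sketch with relative error $\epsilon$. It works for any hypothesis that obeys the rule of five, including one fitted to the data.
- We replace the two-sample heuristic of [9] by a nearly optimal algorithm for streams of equal length. We also raise their factor-two lower bound to $\Omega(\min\{N,K\})$. Thus relative approximation needs linear space, while the test never needs more than $\tilde O(\sqrt N/\epsilon)$.

The savings require a tolerance larger than the null standard deviation of the statistic. The two-sample theorem of [9], with error $0.048K$, allows such a tolerance too. Here it is unavoidable: for $\epsilon\le K^{-1/2}$, the precision needed for an accurate $p$-value, every entry of Table 1 equals $K$.

**Organization:** Section 2 reviews earlier work and Section 3 defines the problems. Section 4 develops an estimator shared by all our algorithms. Sections 5, 6 and 7 treat one sample, two samples and contingency tables. Section 8 concludes.

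## 2 RELATED WORK

The categorical lower bound of [9] uses a theorem of Guha, Indyk and McGregor [10]. The latter paper also approximates bounded $f$-divergences within additive error $\delta$ in $\tilde O(\delta^{-2})$ space. For our two-sample problem this gives $\tilde O(N^2/(\epsilon K)^2)$, which we improve by a factor of $N/K$.

Indyk and McGregor [11] introduced the problem of measuring independence in a stream. For fixed $d$, the distance between the joint distribution and the product of its marginals can be approximated in polylogarithmic space, both in $\ell_2$ [2] and in $\ell_1$ [4, 15]. Pearson's statistic differs because its weights are known only at the end of the stream. The closest work on weights revealed late is that of Braverman, Krauthgamer and Yang [3], who estimate the norm of a subvector with error proportional to the norm of the whole vector. Memory-bounded distribution testing [8] assumes independent samples and may choose its own statistic. We know of no earlier bounds matching those in Table 1.

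Our estimator is the recursive sketch of Braverman and Ostrovsky [5], which builds on Indyk and Woodruff [12]. We supply it with rough, biased estimates and charge all of their error to the variance. These estimates come from the Misra–Gries summary [16] and the median version of the Count-Min sketch [6].

Our lower bounds reduce from Index [14]. The two-sample reduction applies the Gap-Hamming encoding of Jayram, Kumar and Sivakumar [13] to blocks; a similar combination appears in [1]. The reduction for tables uses the standard margin-preserving moves on contingency tables [7].

## 3 PROBLEM DEFINITION

A stream consists of $L\le N$ items in arbitrary order, each from one of $K$ categories or cells, where $2\le K\le N$. Algorithms make one pass and must succeed with probability $2/3$ on each input. Space is the memory retained between items, and a word has $O(\log N)$ bits.

### 3.1 The Three Statistics

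**One sample.** Let $O_x$ be the count of category $x$. After the stream we receive expected counts $E_x$ that sum to $L$, and
$$\chi^2=\sum_x\frac{(O_x-E_x)^2}{E_x}=\sum_x\frac{O_x^2}{E_x}-L. \tag{1}$$
The $E_x$ are rationals with $O(\log N)$-bit numerators and denominators. They may depend on the data but not on the algorithm's coins. We write $\chi=\sqrt{\chi^2}$.

**Two samples.** Two streams of the same length $L$, possibly interleaved, have counts $S_x$ and $R_x$. The expected counts are $(S_x+R_x)/2$, and
$$\chi^2=\sum_x\phi(S_x,R_x),\qquad \phi(u,v)=\frac{(u-v)^2}{u+v},\quad \phi(0,0)=0.$$

**Independence.** The cells are $x\in[n_1]\times\dots\times[n_d]$, where $d\ge2$ is fixed. The *margin* $m_k(i)$ counts the items whose $k$th coordinate is $i$. The statistic is (1) with
$$E_x=L^{1-d}\prod_k m_k(x_k),$$
and cells with $E_x=0$ are omitted.

### 3.2 Accuracy

Let $0<\epsilon\le1$ and $K/2\le T\le2K$. For large $K$, this range contains the critical value of each test in Table 1 at any fixed significance level. A *$(T,\epsilon)$-test* must accept if $\chi^2\le T$ and reject if $\chi^2\ge(1+\epsilon)T$.

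An *$\epsilon$-estimate* is a number within $\epsilon(K+\chi^2)$ of $\chi^2$. Rejecting when an $(\epsilon/8)$-estimate is at least $(1+\epsilon/2)T$ gives a $(T,\epsilon)$-test. Our algorithms produce estimates, so the significance level can be chosen after the stream. Our lower bounds hold even if $T$ is known beforehand. Exact counting always gives an upper bound of $K$ words.

Lower bounds for $(T,\epsilon)$-tests use the assumption
$$K\ge C_0,\qquad N\ge C_0K,\qquad \epsilon\le1/C_0, \tag{A}$$
where $C_0$ is a sufficiently large constant depending only on $d$.

In the Index problem, Alice holds $m$ bits and sends one message to Bob, who must output a bit whose position only he knows. Success probability $0.6$ requires $\Omega(m)$ bits, even with public coins [14]. In each reduction, Alice starts the stream and sends the algorithm's memory to Bob, who finishes it.

## 4 COORDINATED SAMPLING AT ALL RATES

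The heuristic of [9] samples categories at one rate. We use every rate $2^{-j}$, and keep only approximate counts at each.

Let $J=\lceil\log_2K\rceil+6$. Draw independent hash functions $\sigma_0,\dots,\sigma_{J-1}$, each assigning pairwise independent uniform signs to the categories. Let $U_0$ contain all categories, and set
$$U_{j+1}=\{x\in U_j:\sigma_j(x)=-1\}.$$
Then $\Pr[U_J\ne\emptyset]\le1/64$.

Write $\chi^2=\sum_xf(x)$, with one term per category. Given estimates $g_j(x)$ of $f(x)$ for $x\in U_j$, define
$$Y=\sum_{j<J}2^j\sum_{x\in U_j}\sigma_j(x)g_j(x). \tag{2}$$

**Lemma 4.1.** *Suppose $g_j$ depends only on the input, on $\sigma_0,\dots,\sigma_{j-1}$, and on auxiliary coins independent of the signs. Let*
$$V=\sum_{j<J}2^j\sum_x\mathbb E\big[(g_j(x)-f(x))^2\mid x\in U_j\big].$$
*Then $\Pr[U_J=\emptyset\text{ and }|Y-\chi^2|>\delta]\le V/\delta^2$. In particular, if $V\le\epsilon^2K\chi^2/16$, then $Y$ is an $\epsilon$-estimate with probability at least $31/32$.*

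*Proof.* If $k<J$ is the last level containing $x$, then
$$\sum_{j\le k}2^j\sigma_j(x)=2^k-\sum_{j<k}2^j=1.$$
So when $U_J=\emptyset$ we have $Y-\chi^2=\sum_j\Delta_j$, where
$$\Delta_j=2^j\sum_{x\in U_j}\sigma_j(x)(g_j(x)-f(x)).$$
Condition on the auxiliary coins and the earlier signs. Then $\Delta_j$ has mean zero and variance $4^j\sum_{x\in U_j}(g_j(x)-f(x))^2$. Hence the $\Delta_j$ are orthogonal, and $\mathbb E(\sum_j\Delta_j)^2=V$. Chebyshev's inequality gives the first claim. The second follows from $4K\chi^2\le(K+\chi^2)^2$. □

A Misra–Gries summary with $r$ counters increments the counter of an arriving category, allocating one if necessary. If none is free, it discards the item and decrements every counter. Let $D$ be the number of decrement steps, and let $c_x$ be the counter of $x$, or zero if it has none.

**Lemma 4.2.** *Take a fixed stream of length $m$ and run the summary on its items that lie in $U_j$. The count of each $x\in U_j$ lies in $[c_x,c_x+D]$. Moreover,*
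$$D\le m/r,\qquad \mathbb E[D\mid x\in U_j]\le2^{-j}m/r.$$

*Proof.* A decrement step discards $r+1$ items of distinct categories. At most one is a copy of $x$, which gives the interval. At least $r$ are not, so $rD$ is at most the number of sampled items from other categories. Given $x\in U_j$, each such item is sampled with probability $2^{-j}$. □

Finally, suppose $O_x$ lies in a known interval of length $D$. Let $g$ be the minimum of $(o-E_x)^2/E_x$ over that interval, and let $f$ be its value at $o=O_x$. Then $0\le\sqrt f-\sqrt g\le D/\sqrt{E_x}$, so
$$(f-g)^2\le4fD^2/E_x. \tag{3}$$

## 5 ONE-SAMPLE TEST

### 5.1 Lower Bound

**Theorem 5.1.** *Under (A), a one-sample $(T,\epsilon)$-test needs $\Omega(\min\{K,\sqrt N/\epsilon\})$ bits, even under the rule of five.*

*Proof.* We may assume $\epsilon\ge K^{-1/2}$, since raising $\epsilon$ to this value makes the task easier and leaves the bound unchanged. Set
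$$a=1+\lceil3\epsilon\sqrt K\rceil,\qquad s=\Big\lfloor\min\Big\{\frac K2,\frac{\sqrt{NK}}{8a}\Big\}\Big\rfloor,\qquad b=\Big\lfloor\frac N{4s}\Big\rfloor.$$
Then $s=\Omega(\min\{K,\sqrt N/\epsilon\})$ and $b\ge N/(8s)\ge5$.

Alice has $s$ bits. She inserts $a$ copies of category $2i$ if bit $i$ is 1, and $a$ copies of $2i-1$ otherwise. Bob wants bit $i$, whose value is $\beta$. For an integer $w\ge0$ chosen below, he proceeds as follows.

- He adds $b$ items to both categories of every other pair, and gives each the expected count $b+a/2$.
- He adds $w+5$ items to category $2i$, with expected count 5.
- He adds 5 items to category $2i-1$, with expected count $5+w+a$.
- He adds 5 items to each unused category, with expected count 5.

The expected counts sum to the stream length, and the statistic is
$$\chi_\beta^2(w)=\Gamma+(w+a\beta)^2\kappa(w),\qquad \kappa(w)=\frac15+\frac1{5+w+a}.$$
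Here $\Gamma=(s-1)a^2/(2b+a)\le4s^2a^2/N\le K/16$.

Let $w$ be the largest integer with $\chi_0^2(w)\le T$. Since $\kappa$ decreases, $(w+1)^2\kappa(w)>T-\Gamma\ge T/2$. Therefore
$$\chi_1^2(w)-T>2(a-1)(w+1)\kappa(w)\ge6\epsilon\sqrt{KT/10}\ge\epsilon T.$$
The stream has at most $sa+2sb+5K+\sqrt{5T}\le N$ items, so the test reveals $\beta$. □

### 5.2 Algorithm

The residuals $Z_x=O_x-E_x$ satisfy $\|Z\|_1\le\sqrt N\chi$, by Cauchy–Schwarz. A linear sketch can exploit this, because the expected counts can be subtracted from it afterwards. The precision of the $E_x$ gives a known $t_{\min}=N^{-O(1)}$ such that $\chi=0$ or $\chi\ge t_{\min}$.

**Algorithm 1** OneSample

1. Set $\eta=\epsilon/1000$ and $s=\lceil800\sqrt N/\eta\rceil$.
2. At each level $j<J$, keep $O(\log K)$ rows of $s$ counters. Each row has its own pairwise independent hash function. An item $x\in U_j$ increments its counter in each row of level $j$.
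3. After the stream, subtract $E_x$ from those counters for every $x\in U_j$. Let $\hat Z_j(x)$ be the median of the counters of $x$.
4. For $t=N,N/2,N/4,\dots$ while $t\ge t_{\min}$, compute $Y(t)$ from (2) using
$$g_j(x)=\max\{|\hat Z_j(x)|-2^{-3j/4}\eta t,\ 0\}^2/E_x.$$
5. Return the first $Y(t)$ that is at least $t^2/8$, or 0 if there is none.

**Theorem 5.2.** *Under the rule of five, Algorithm 1 returns $(1\pm\epsilon)\chi^2$ with probability at least $0.9$. It uses $O(\epsilon^{-1}\sqrt N\log^2K)$ words.*

*Proof.* If $\chi=0$, all counters vanish in step 3 and the output is 0. Suppose $\chi>0$.

By Markov's inequality,
$$\sum_{x\in U_j}|Z_x|\le200\cdot2^{-3j/4}\sqrt N\chi\quad\text{for all }j,$$
except with probability $\sum_j2^{-j/4}/200<0.04$. Given $U_j$, the error of one row at $x$ exceeds $(4/s)\sum_{y\in U_j}|Z_y|$ with probability at most $1/4$. With $O(\log K)$ rows, all medians meet this bound except with probability $0.01$. So with probability at least $0.95$, every level is *good*, meaning that
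$$|\hat Z_j(x)-Z_x|\le2^{-3j/4}\eta\chi\quad\text{for all }x\in U_j.$$

For the analysis, replace $g_j$ by $f$ at levels that are not good. This preserves the hypothesis of Lemma 4.1. For $t\ge\chi$, apply (3) with $D=2\cdot2^{-3j/4}\eta t$ and $E_x\ge5$ to get
$$V\le4\eta^2t^2\chi^2\sum_j2^{-j/2}\le14\eta^2t^2\chi^2.$$
Take $\delta=\epsilon t^2/16$ in Lemma 4.1. The failure probabilities over all guesses $t\ge\chi$ sum to less than $0.01$. Including the event $U_J\neq\emptyset$, we find that with probability at least $0.9$,
$$|Y(t)-\chi^2|\le\epsilon t^2/16\quad\text{for every guess }t\ge\chi.$$

Since $\chi\le N$, some guess lies in $[\chi,2\chi)$, and it satisfies $Y(t)\ge t^2/8$. The algorithm therefore stops at some $t\ge\chi$. At that guess $\chi^2\ge t^2/16$, so the error is at most $\epsilon\chi^2$. □

### 5.3 Computational Analysis

An insertion takes $O(\log^2K)$ operations, and evaluation takes $\tilde O(K)$ arithmetic operations. The expected counts need not be stored if they can be computed from a model. We have not optimized constants here or below.

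## 6 TWO-SAMPLE TEST

### 6.1 Lower Bounds

We first strengthen Theorem 6.2 of [9].

**Theorem 6.1.** *Approximating the two-sample statistic within a factor of two needs $\Omega(\min\{N,K\})$ bits.*

*Proof.* Alice has $\lfloor\min\{K/2,N/101\}\rfloor$ bits and assigns two categories to each. According to the bit, she inserts either 5 or 50 copies of both categories into both streams. Bob takes the two categories of his bit and adds one copy of the first to the first stream, and one copy of the second to the second. The statistic is $2/11$ or $2/101$, and these differ by a factor greater than four. □

These values lie far below any critical value. For the test itself the correct bound is smaller.

**Theorem 6.2.** *Under (A), a two-sample $(T,\epsilon)$-test needs $\Omega(\min\{K,N/(\epsilon^2K)\})$ bits, even under the rule of five.*

*Proof.* Let $m$ be the largest odd integer at most $\min\{(1600\epsilon)^{-2},K/2000\}$. Set
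$$\ell=100m,\qquad a=\Big\lfloor\frac K{4\ell}\Big\rfloor,\qquad h=\Big\lfloor\min\Big\{\frac K{4\ell},\frac N{2K}\Big\}\Big\rfloor.$$
Then $a\ge5$ and $a\sqrt m\ge K/(800\sqrt m)\ge\epsilon T$. Also $hm=\Omega(\min\{K,N/(\epsilon^2K)\})$.

Alice holds $z^1,\dots,z^h\in\{\pm1\}^m$, and Bob wants $\beta=z^i_k$. They draw public uniform vectors $r^1,\dots,r^\ell\in\{\pm1\}^m$. Put
$$u_{jt}=\operatorname{sign}\langle z^j,r^t\rangle,\qquad X=\sum_tu_{it}r^t_k.$$
The summands of $\beta X$ are independent signs with mean $2^{1-m}\binom{m-1}{(m-1)/2}\ge1/\sqrt{2m}$. By Chebyshev's inequality, $\beta X\ge12\sqrt m$ with probability at least $0.97$.

For each $j$ and $t$, Alice inserts $a$ copies of the category $(j,t,u_{jt})$ and $2a$ copies of $(j,t,-u_{jt})$ into both streams. Bob adds $2a$ copies of $(i,t,r^t_k)$ to the first stream for odd $t$, and to the second for even $t$. This category contributes $a$ if $u_{it}=r^t_k$, and $2a/3$ otherwise.

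Bob also takes two fresh categories and adds $w$ copies of one to the first stream and $w$ copies of the other to the second. He chooses $w$ so that $5a\ell/6+2w\in(T-2,T]$, which gives $10\le w\le K$. Every unused category receives 5 items in each stream.

The rule of five holds, and the streams have the same length, at most $3a\ell h+7K\le N$. The statistic is
$$\chi^2=5a\ell/6+2w+aX/6.$$
When $\beta X\ge12\sqrt m$, this is at most $T$ for $\beta=-1$ and at least $T+a\sqrt m$ for $\beta=1$. Bob succeeds with probability at least $2/3-0.03>0.6$. □

### 6.2 Algorithm

**Algorithm 2** TwoSample

1. Set $s=\lceil96JN/(\epsilon^2K)\rceil$.
2. For each stream and level $j<J$, run Misra–Gries with $s$ counters on the items in $U_j$.
3. For $x\in U_j$, let $g_j(x)$ be the minimum of $\phi$ over the product of the two intervals from Lemma 4.2.
4. Return $Y$ from (2).

**Theorem 6.3.** *For streams of equal length, Algorithm 2 returns an $\epsilon$-estimate with probability at least $31/32$. It uses $O(N\log^2K/(\epsilon^2K))$ words.*

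*Proof.* With $\rho=(u-v)/(u+v)$, the partial derivatives of $\phi$ are $\pm2\rho-\rho^2$. Both have absolute value at most 3. If $D$ and $D'$ are the decrement counts at level $j$, then
$$0\le f(x)-g_j(x)\le\min\{f(x),\ 3(D+D')\}.$$
Thus $(f(x)-g_j(x))^2\le3f(x)(D+D')$. Lemma 4.2 gives
$$V\le6J\chi^2N/s\le\epsilon^2K\chi^2/16,$$
and Lemma 4.1 completes the proof. □

### 6.3 Computational Analysis

An insertion makes $O(\log K)$ summary updates. The minimum in step 3 is zero if the intervals meet, and is otherwise attained at their nearest endpoints. As in [9], the streams can be sketched at separate sites that share the hash functions.

## 7 CONTINGENCY TABLES

Throughout this section, write
$$\Lambda=N^{1-1/d}\epsilon^{-2/d}.$$
To see where the exponent comes from, let Alice spread $s$ items evenly over $[n]^d$. Bob can then add about $N$ items while leaving the $d$ margins of one chosen cell at $s/n$. That cell has expected count about $s^d/(KN^{d-1})$. When $s\approx N^{1-1/d}$, a single item in it contributes about $K$ and can decide the test.

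### 7.1 Lower Bound

**Theorem 7.1.** *Assume (A), and consider a $(T,\epsilon)$-test of independence on $[n]^d$, where $K=n^d$.*

*(a) The test needs $\Omega(\min\{K,\Lambda\})$ bits.*

*(b) If $K\le\Lambda$, it needs $\Omega(\min\{K,\sqrt N/\epsilon\})$ bits even under the rule of five.*

Both parts use one construction. Its parameters are an even integer $\nu$ with $2\le\nu\le n$, and integers $1\le h\le\nu/2$, $a,q\ge1$ and $p\ge0$. Define
$$s=h\nu^{d-1},\qquad W=(\nu-1)q+(n-\nu+1)p,\qquad \tau=\frac{as}{\nu W^{d-1}},$$
$$u=p+\tau,\qquad\lambda=u^d,\qquad \Gamma_j=\frac{a^2s}{(\nu u)^jq^{d-j}}.$$
Alice will occupy $s$ cells with $a$ items each, and Bob's chosen cell will have expected count $\Theta(\lambda)$.

**Lemma 7.2.** *There are constants $C,c>0$, depending only on $d$, with the following property. Suppose that*

1. *$2pn\le\nu q$, $\ 8\tau\le q$ and $a\ge C$;*
2. *$C\max\{\lambda,1/\lambda\}\le T\le(\nu q)^d$;*
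3. *$C\sqrt{T\lambda}\le as/\nu$;*
4. *$C(\Gamma_0+\Gamma_{d-1})\le T$.*

*Then telling $\chi^2\le T$ from $\chi^2\ge T+ca\sqrt{T/\lambda}$ on streams of length at most $(2\nu q)^d$ needs $\Omega(s)$ bits. If $p=5$, this holds under the rule of five.*

*Proof.* Implied constants depend only on $d$, and $C$ is chosen large compared with them.

*Alice's table.* Divide $[\nu]^d$ into blocks $\prod_k\{2v_k-1,2v_k\}$, for $v\in[\nu/2]^d$. Call a block active if $(\sum_kv_k)\bmod(\nu/2)<h$. There are $s/2^{d-1}$ active blocks, and Alice has one bit for each. She puts $a$ items in every cell of the block whose coordinate sum has the parity of that bit. Call the resulting table $A$.

Every axis-parallel line of $[\nu]^d$ meets $h$ active blocks and contains one occupied cell from each. So, whatever the bits are, fixing $j\le d-1$ coordinates in $[\nu]$ leaves exactly $s/\nu^j$ occupied cells.

*Bob's table.* Bob wants the bit $\beta$ of some active block. He picks a cell $x$ of that block with odd coordinate sum, so that $A_x=a\beta$. He adds the product table
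$$B_y=\prod_kb_k(y_k),\qquad b_k(i)=\begin{cases}q&\text{if }i\le\nu\text{ and }i\ne x_k,\\ p&\text{otherwise.}\end{cases}$$
He then adds $w$ more items at $x$, for an integer $0\le w\le as/\nu$ chosen below.

*Expected counts.* The stream length is $L=W^d+as+w$. Condition 1 gives
$$\nu q/2\le W\le3\nu q/2,\qquad L/W^d\le1+4\tau/q\le3/2,\qquad u\le q.$$
In particular, $L\le(2\nu q)^d$. Put $\kappa=W^{d-1}/L^{1-1/d}$, so that $1/2\le\kappa\le1$ and $\kappa=1-O(\tau/q)$.

We have $E_y=\prod_k\mu_k(y_k)$, where $\mu_k(i)=m_k(i)/L^{1-1/d}$ is given by
$$\mu_k(i)=\begin{cases}\tilde p:=\kappa(p+\tau+w/W^{d-1})&\text{if }i=x_k,\\ \tilde q:=\kappa(q+\tau)&\text{if }i\le\nu,\ i\ne x_k,\\ \kappa p&\text{if }i>\nu.\end{cases}$$
These values do not depend on Alice's bits. Since $w/W^{d-1}\le\tau$, they satisfy
$$u/2\le\tilde p\le2u,\qquad q/2\le\tilde q\le2q,\qquad \tilde p\le\tilde q.$$
Thus $E_x=\Theta(\lambda)$. If $p=5$, every expected count is at least $(5/2)^d>5$.

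*Only Bob's bit affects the statistic.* If $y\in[\nu]^d$ agrees with $x$ in $j$ coordinates, then $B_y=p^jq^{d-j}$ and $E_y=\tilde p^j\tilde q^{d-j}$. By (1), the part of $\chi^2$ that depends on the bits is the sum, over Alice's occupied cells, of
$$\psi(y)=\frac{a^2+2aB_y+2aw\mathbf 1[y=x]}{E_y}.$$

A block that does not contain $x$ has an axis on which neither of its two values agrees with $x$. Exchanging those values reverses parity and preserves $\psi$. The bit of such a block therefore has no effect, and we may write the statistic as $\chi_\beta^2(w)$.

Bob's block has one cell for each set of agreeing coordinates. Summing $\psi$ with alternating signs gives
$$\begin{aligned}\chi_1^2(w)-\chi_0^2(w)&=a^2\Big(\frac1{\tilde p}-\frac1{\tilde q}\Big)^d+2a\Big(\frac p{\tilde p}-\frac q{\tilde q}\Big)^d+\frac{2aw}{E_x}\\ &\ge\frac{2aw}{E_x}-2^{d+1}a.\end{aligned} \tag{4}$$

*The other cells contribute at most $T/2$.* The contribution of the cells $y\ne x$ is at most
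$$2\sum_{y\ne x}\frac{A_y^2}{E_y}+2\sum_yE_y\Big(\frac{B_y}{E_y}-1\Big)^2.$$
For $j<d$, at most $\binom djs/\nu^j$ occupied cells have $j$ agreements with $x$. So the first sum is $O(\sum_{j<d}\Gamma_j)$.

For the second sum, each factor $b_k(y_k)/\mu_k(y_k)$ lies in $[0,2]$. It equals $1+O(\tau/q)$ if $y_k\ne x_k$, and $1+O(\tau/u)$ otherwise. Cells with no agreement have total expected count $O((\nu q)^d)$. The remaining cells have total expected count at most $\sum_km_k(x_k)=O(u(\nu q)^{d-1})$. Since $s\le\nu^d$, we also have $\tau^2=O(a^2s/(\nu^dq^{2d-2}))$. The second sum is therefore
$$O\Big(\frac{\tau^2}{q^2}(\nu q)^d+\frac{\tau^2}{u}(\nu q)^{d-1}\Big)=O(\Gamma_0+\Gamma_1).$$
The $\Gamma_j$ form a geometric sequence, so the total is $O(\Gamma_0+\Gamma_{d-1})$. By condition 4 it is at most $T/2$, for every allowed $w$.

*Placing the statistic at the threshold.* For $\beta=0$, cell $x$ contributes $(p^d+w-E_x)^2/E_x$, where $p^d\le\lambda$. At $w=0$ this is $O(\lambda)\le T/2$. At $w=as/\nu$ it exceeds $T$, by conditions 2 and 3. Bob can therefore choose $w<as/\nu$ with
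$$\chi_0^2(w)\le T<\chi_0^2(w+1).$$

At $w+1$, cell $x$ contributes more than $T/2$. Condition 2 gives $\sqrt{T\lambda}\ge\sqrt C\max\{\lambda,1\}$, so $w=\Omega(\sqrt{T\lambda})$. In particular,
$$w\ge\max\{\lambda,1\},\qquad w/E_x=\Omega(\sqrt{T/\lambda}),\qquad w/E_x\ge2^{d+1}.$$

It remains to show that $\chi_0^2(w)$ is close to $T$. Let
$$\Phi(w)=\chi_0^2(w)+L=L^{d-1}\sum_y\frac{O_y^2}{\prod_km_k(y_k)}.$$
Condition 2 gives $\Phi(w)=O(L)$. One more item at $x$ decreases no margin, so
$$\Phi(w+1)\le\Big(1+\frac1L\Big)^{d-1}\Big(\Phi(w)+\frac{2p^d+2w+1}{E_x}\Big)\le\Phi(w)+O(w/E_x).$$
Hence $\chi_0^2(w)\ge T-O(w/E_x)$. By (4) and $a\ge C$,
$$\chi_1^2(w)\ge T+(a-O(1))\frac{w}{E_x}\ge T+ca\sqrt{T/\lambda}.$$
The algorithm thus solves Index on $s/2^{d-1}$ bits. □

*Proof of Theorem 7.1.* In each part we choose a small constant $c_1$, then a large integer $C_1$, and finally $C_0$. In checking the conditions, implied constants may depend on $C$ and $c$, but not on $c_1$ or $C_1$.

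**(a)** Let $\nu$ be the largest even integer at most $n$. Take $p=0$, $a=\lceil C\rceil$ and $h=\rho q^{d-1}$, where the integers $\rho,q\ge C_1$ satisfy
$$\rho q^{d-1}\le\nu/2,\qquad \rho\le c_1\epsilon^{-2/d},\qquad 2\nu q\le N^{1/d}. \tag{5}$$
By (A), the pair $\rho=q=C_1$ is feasible. Every feasible pair has $u=\tau=\Theta(\rho/\nu)=O(1)$ and $\lambda=\Theta(\rho^d/K)$.

Conditions 1 and 2 hold because $q$, $\rho$ and $K$ are large. Condition 3 holds because $\sqrt{T\lambda}=O(\rho^{d/2})$, while $as/\nu\ge q\rho^{d-1}$. Condition 4 holds because $\Gamma_0+\Gamma_{d-1}=O(K/q)$. The gap in Lemma 7.2 is $\Omega(K\rho^{-d/2})$, which is at least $\epsilon T$ for small $c_1$.

Choose a feasible pair in which neither entry can be doubled. If the first constraint in (5) blocks a doubling, then $h>\nu/2^d$ and $s=\Omega(K)$. Otherwise the other two constraints are tight within a factor of two, and $s=\rho(\nu q)^{d-1}=\Omega(\Lambda)$.

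**(b)** We may assume $\epsilon\sqrt K\ge C_1$. Indeed, by (A), raising $\epsilon$ to $C_1/\sqrt K$ preserves both the hypothesis $K\le\Lambda$ and the claimed bound.

Let $\nu$ be the largest even integer with $\nu^d\le c_1\min\{K,\sqrt N/\epsilon\}$. Take
$$p=5,\qquad h=\nu/2,\qquad q=\Big\lfloor\frac{N^{1/d}}{2\nu}\Big\rfloor,\qquad a=\Big\lceil\frac{\epsilon\sqrt{6^dT}}c\Big\rceil.$$
Then $s=\nu^d/2$, $\nu q=\Theta(N^{1/d})$ and $a=\Theta(\epsilon\sqrt K)$. Using $K\le\Lambda$, we get
$$\tau=O\Big(\frac{\epsilon\sqrt\Lambda\,(c_1\sqrt N/\epsilon)^{1-1/d}}{N^{1-1/d}}\Big)=O(c_1^{1-1/d}).$$
So $\tau\le1$ and $5^d\le\lambda\le6^d$, and the gap in Lemma 7.2 is at least $\epsilon T$.

Conditions 1 and 2 follow from (A) and $\epsilon\sqrt K\ge C_1$. Condition 4 follows from
$$\Gamma_0=O(\epsilon^2K\nu^{2d}/N)=O(c_1^2K),\qquad \Gamma_{d-1}=O(\epsilon^2K\nu^2/N^{1/d})=O(c_1^{2/d}K).$$
For condition 3, the ratio of $as/\nu$ to $\sqrt{T\lambda}$ is $\Omega(\epsilon\nu^{d/2})$, and
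$$\epsilon^2\nu^d=\Omega(c_1\min\{\epsilon^2K,\epsilon\sqrt N\})=\Omega(c_1C_1).$$
This is large enough by the choice of $C_1$. Lemma 7.2 now gives the bound $\Omega(\nu^d)$. □

### 7.2 Algorithm

A cell can have a small expected count only if one of its margins is small. A summary restricted to that slice of the table sees few items and is correspondingly accurate. We keep a summary for every slice and choose the best one afterwards.

**Algorithm 3** Independence

1. Set $s=\lceil(64J)^{1/d}\Lambda\rceil$, and store all margins exactly.
2. For each level $j<J$, axis $k$ and value $i\in[n_k]$, run Misra–Gries with $\lceil s/n_k\rceil$ counters on the items $y\in U_j$ with $y_k=i$.
3. For $x\in U_j$, choose $k$ minimizing $n_km_k(x_k)$. Let $g_j(x)$ be the minimum of $(o-E_x)^2/E_x$ over the interval given by summary $(j,k,x_k)$. If $E_x=0$, set $g_j(x)=0$.
4. Return $Y$ from (2).

**Theorem 7.3.** *For any table $[n_1]\times\dots\times[n_d]$, Algorithm 3 returns an $\epsilon$-estimate with probability at least $31/32$. It uses $O((\Lambda+\sum_kn_k)\log^2K)$ words.*

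*Proof.* Fix a cell with $E_x>0$, and put $\theta=\min_kn_km_k(x_k)/s$. Bounding the minimum by the geometric mean gives
$$\theta^d\le KN^{d-1}E_x/s^d.$$
Let $D$ be the decrement count of the chosen summary at level $j$. By Lemma 4.2, $D\le\theta$ and $\mathbb E[D\mid x\in U_j]\le2^{-j}\theta$.

If $\theta<1$, then $D=0$, because $D$ is an integer. If $\theta\ge1$, then $\theta^2\le\theta^d$. In both cases,
$$\mathbb E[D^2\mid x\in U_j]\le2^{-j}KN^{d-1}E_x/s^d.$$
The factor $E_x$ cancels the denominator in (3), so
$$V\le4J\chi^2KN^{d-1}/s^d\le\epsilon^2K\chi^2/16.$$
Lemma 4.1 gives the accuracy. The summaries hold at most $J(ds+\sum_kn_k)$ counters. □

### 7.3 Computational Analysis

An insertion makes $O(d\log K)$ summary updates, and evaluation takes $\tilde O(K)$ arithmetic operations. Under the rule of five, we can instead store the margins and give the resulting expected counts to Algorithm 1.

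For $[n]^d$, the margins take $dn\le d\sqrt N$ words, and $\sqrt N\le\sqrt N/\epsilon\le\Lambda$ whenever $\epsilon\ge N^{-1/2}$. For smaller $\epsilon$ we count exactly. Theorems 5.2, 7.1 and 7.3 therefore give the main result.

**Corollary 7.4.** *Under (A), the space complexity of the $(T,\epsilon)$-test of independence on $[n]^d$ is*
$$\tilde\Theta\big(\min\{K,\ N^{1-1/d}\epsilon^{-2/d}\}\big).$$
*Under the rule of five it is $\tilde O(\min\{K,\sqrt N/\epsilon\})$, and this is tight up to logarithmic factors whenever $K\le N^{1-1/d}\epsilon^{-2/d}$.*

## 8 CONCLUSIONS

Categorical chi-square tests with a tolerance have sublinear algorithms with guarantees, and Table 1 gives their space complexity up to logarithmic factors. With a small constant tolerance, the hardest $d$-way tables with equal sides need about $N^{1-1/d}$ space in general, and about $\sqrt N$ under the rule of five.

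Several questions remain. For the independence test under the rule of five with $K>N^{1-1/d}\epsilon^{-2/d}$, we prove only the upper bound. We also lack matching bounds for tables with very unequal sides. Finally, our results are theoretical, and it would be useful to reduce the logarithmic factors and constants and to measure the savings on real data.

## REFERENCES

[1] A. Andoni, J. Chen, R. Krauthgamer, B. Qin, D. P. Woodruff, and Q. Zhang. 2016. On sketching quadratic forms. In *ITCS*.

[2] V. Braverman, K.-M. Chung, Z. Liu, M. Mitzenmacher, and R. Ostrovsky. 2010. AMS without 4-wise independence on product domains. In *STACS*.

[3] V. Braverman, R. Krauthgamer, and L. F. Yang. 2018. Universal streaming of subset norms. arXiv:1812.00241.

[4] V. Braverman and R. Ostrovsky. 2010. Measuring independence of datasets. In *STOC*.

[5] V. Braverman and R. Ostrovsky. 2010. Recursive sketching for frequency moments. arXiv:1011.2571.

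[6] G. Cormode and S. Muthukrishnan. 2005. An improved data stream summary: the count-min sketch and its applications. *J. Algorithms* 55, 1.

[7] P. Diaconis and B. Sturmfels. 1998. Algebraic algorithms for sampling from conditional distributions. *Annals of Statistics* 26, 1.

[8] I. Diakonikolas, T. Gouleakis, D. M. Kane, and S. Rao. 2019. Communication and memory efficient testing of discrete distributions. In *COLT*.

[9] E. Farrow, J. Li, F. Zaki, and A. Lall. 2020. Accessible streaming algorithms for the chi-square test. In *SSDBM*.

[10] S. Guha, P. Indyk, and A. McGregor. 2008. Sketching information divergences. *Machine Learning* 72, 1.

[11] P. Indyk and A. McGregor. 2008. Declaring independence via the sketching of sketches. In *SODA*.

[12] P. Indyk and D. P. Woodruff. 2005. Optimal approximations of the frequency moments of data streams. In *STOC*.

[13] T. S. Jayram, R. Kumar, and D. Sivakumar. 2008. The one-way communication complexity of Hamming distance. *Theory of Computing* 4.

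[14] I. Kremer, N. Nisan, and D. Ron. 1999. On randomized one-round communication complexity. *Computational Complexity* 8, 1.

[15] Y. Li, D. P. Woodruff, and T. Yasuda. 2021. Exponentially improved dimensionality reduction for $\ell_1$: subspace embeddings and independence testing. In *COLT*.

[16] J. Misra and D. Gries. 1982. Finding repeated elements. *Science of Computer Programming* 2, 2.
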